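# A direct proof of the radiance theorem in explicitly quasiconvex set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Popovici (2007) proved that the weakly efficient frontier of $F(S)+\mathbb R^n_+$ is $\mathbb R^n_+$-radiant whenever the set-valued map $F$ admits, along line segments, componentwise upper semicontinuous selections satisfying an explicit quasiconvexity condition. His proof first reduces the problem to rays parallel to a coordinate axis, by means of a result from an earlier paper. We show that this reduction can be dropped: under the same hypotheses, the theorem follows from the definitions in a few lines. We also give a self-contained derivation of the Pareto reducibility of the associated optimization problem.

**Keywords** Explicit quasiconvexity · Set-valued optimization · Radiant sets · Pareto reducibility

**Mathematics Subject Classification** 90C29 · 26E25 · 26B25

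## 1 Introduction

Several structural properties of convex multicriteria problems survive when the criteria are only explicitly quasiconvex and suitably semicontinuous. One of them is the decomposition of the weakly efficient set into efficient sets of subproblems. It was studied by Lowe et al. (1984) and Malivert and Boissard (1994), and named Pareto reducibility by Popovici (2005). Another is the contractibility of the efficient frontier, which Benoist (2003) obtained for nonempty simply shaded sets with compact sections, a class going back to Benoist and Popovici (2000).

Popovici (2007) carried both properties over to set-valued objectives. They rest on the main result of that paper, Theorem 4.1: under a selection hypothesis, recalled below as (H), the weakly efficient frontier of $F(S)+\mathbb R^n_+$ contains the ray issuing from any of its points through any larger one. His proof has two stages. A result of Popovici (2005) reduces the assertion to rays in coordinate directions, and such a ray is then handled by a short step along a selection. For convex outcome sets there are short arguments based on weighted sums or separation; see Pourkarimi and Soleimani-damaneh (2018) and Hamada and Ichiki (2019). These do not apply here, since (H) does not make $F(S)+\mathbb R^n_+$ convex.

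The aim of this note is to remove the first stage and put nothing in its place. The short step along a selection is Popovici's idea. Our observation is that it works for all directions at once. As we recall it, the device of separating tied criteria from strictly improved ones already occurs in the treatment of single-valued problems by Malivert and Boissard (1994). The proof in Popovici (2007) is the only earlier proof of the set-valued theorem known to us, and it is the one we compare with. We have not compared our argument with the proofs of related results in Popovici (2005) and La Torre and Popovici (2010).

Section 2 fixes the terminology. Section 3 contains the proof of the theorem, and in Sect. 4 we deduce Pareto reducibility from it. No result from the literature is used in either proof.

## 2 Weak efficiency and radiant sets

Let $S$ be a nonempty convex subset of a real linear space, let $n\ge 2$, and put $I_n:=\{1,\dots,n\}$. For $y,y'\in\mathbb R^n$, the relations $y\le y'$ and $y<y'$ mean that $y_i\le y_i'$, respectively $y_i<y_i'$, for every $i\in I_n$. The weakly efficient frontier of a set $A\subset\mathbb R^n$ is

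$$\operatorname{WMin}A:=\{a\in A\mid \text{no } a'\in A \text{ satisfies } a'<a\}.$$

The set $A$ is called $\mathbb R^n_+$-*radiant* if

$$\operatorname{ray}(z,z'):=\{z+\alpha(z'-z)\mid \alpha\ge0\}\subset A\quad\text{whenever } z,z'\in A \text{ and } z\le z'.$$

Given $F:S\to2^{\mathbb R^n}$, we write $\operatorname{gr}F:=\{(x,v)\mid x\in S,\ v\in F(x)\}$, $F(S):=\bigcup_{x\in S}F(x)$ and

$$Z:=F(S)+\mathbb R^n_+ .$$

Thus $Z$ consists of the points that lie above some point of $F(S)$. Consequently, for $y\in Z$,

$$y\notin\operatorname{WMin}Z\iff w<y\ \text{ for some } w\in F(S).\tag{1}$$

The hypothesis of Popovici's theorem is the following.

**(H)** Whenever $(x,v),(x',v')\in\operatorname{gr}F$ and $y\in\mathbb R^n$ satisfy $v\le y$ and $v'<y$, there is a function $\varphi:[0,1]\to\mathbb R^n$ with upper semicontinuous components such that $\varphi(t)\in F((1-t)x+tx')$ for all $t\in[0,1]$, and

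$$\varphi(0)\le v,\qquad \varphi(1)\le v',\qquad \varphi(t)<y\ \text{ for all } t\in\,]0,1[.$$

## 3 Radiance of the weakly efficient frontier

**Theorem 3.1** (Popovici 2007, Theorem 4.1) *If $F:S\to2^{\mathbb R^n}$ satisfies* (H), *then $\operatorname{WMin}(F(S)+\mathbb R^n_+)$ is $\mathbb R^n_+$-radiant.*

*Proof* Let $z,z'\in\operatorname{WMin}Z$ with $z\le z'$, and let $y\in\operatorname{ray}(z,z')$. Choose $(x,v)\in\operatorname{gr}F$ with $v\le z$. Then $v\le z\le y$, so $y\in Z$. Suppose that $y\notin\operatorname{WMin}Z$. By (1) there is $(x',v')\in\operatorname{gr}F$ with $v'<y$, so (H) provides a function $\varphi$. For each $i\in I_n$ we have $\varphi_i(t)<z_i'$ for all sufficiently small $t>0$:

- if $z_i=z_i'$, because then $\varphi_i(t)<y_i=z_i'$ on $]0,1[$;
- if $z_i<z_i'$, because then $\varphi_i(0)\le v_i<z_i'$ and $\varphi_i$ is upper semicontinuous.

Since $I_n$ is finite, $\varphi(t)<z'$ for some $t\in\,]0,1[$. As $\varphi(t)\in F(S)$, this contradicts $z'\in\operatorname{WMin}Z$. □

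*Remark 3.1* The original proof contains two further steps.

- It invokes Popovici (2005) to make $z'-z$ a multiple of a single coordinate vector. This ensures that the second case above occurs for only one index. That restriction is unnecessary, because finitely many conditions that hold for small $t$ hold simultaneously for small $t$.
- It establishes $z_i<z_i'<y_i$ for that index. This is unnecessary too, because the second case makes no use of $y_i$.

*Remark 3.2* The proof uses upper semicontinuity only at $t=0$, and it does not use the inequality $\varphi(1)\le v'$. The selection property serves only to guarantee that $\varphi(t)\in F(S)$. The theorem therefore remains true if (H) is weakened in these three respects.

The next example shows that (H) does not imply the convexity of $Z$, and that semicontinuity cannot be omitted altogether.

*Example 3.1* Let $S=[0,1]$ and $F(x)=\{f(x)\}$, where $f:S\to\mathbb R^2$ has strictly monotone components. Suppose that $f(x)\le y$ and $f(x')<y$, and put $\varphi(t):=f((1-t)x+tx')$. For $t\in\,]0,1[$ we have $\varphi(t)=f(x')<y$ if $x=x'$, and $\varphi_i(t)<\max\{f_i(x),f_i(x')\}\le y_i$ for both $i$ otherwise. So all requirements of (H) hold, except possibly semicontinuity.

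(a) Let $f(x)=(x,-x^2)$. Then (H) holds. The set $Z$ contains $(0,0)$ and $(1,-1)$ but not their midpoint, so it is not convex.

(b) Let $f(0)=(0,0)$ and $f(x)=(1+x,-x)$ for $x>0$. By (1), both $(0,0)$ and $(1,0)$ belong to $\operatorname{WMin}Z$. The point $(2,0)$ of the corresponding ray does not, since $f(1/2)<(2,0)$. Hence $\operatorname{WMin}Z$ is not $\mathbb R^2_+$-radiant.

## 4 Pareto reducibility

For $\emptyset\ne I\subset I_n$, let $\operatorname{Min}_I F(S)$ be the set of all $p\in F(S)$ such that every $v\in F(S)$ with $v_i\le p_i$ for all $i\in I$ satisfies $v_i=p_i$ for all $i\in I$. With $F^{-1}(A):=\{x\in S\mid F(x)\cap A\neq\emptyset\}$, put

$$\operatorname{WEff}(S\mid F):=F^{-1}(\operatorname{WMin}F(S)),\qquad \operatorname{Eff}_I(S\mid F):=F^{-1}(\operatorname{Min}_I F(S)).$$

The following result is Proposition 4.1 of Popovici (2007), where it is obtained through the main theorem of Popovici (2005). The implication needed from that theorem is proved directly below, so that this application is also self-contained.

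**Corollary 4.1** *If $F$ satisfies* (H), *then the problem of minimizing $F$ over $S$ is Pareto reducible, that is,*

$$\operatorname{WEff}(S\mid F)=\bigcup_{\emptyset\ne I\subset I_n}\operatorname{Eff}_I(S\mid F).$$

*Proof* Since $F^{-1}$ preserves unions, it suffices to show that $\operatorname{WMin}F(S)$ is the union of the sets $\operatorname{Min}_I F(S)$. By definition, each of these sets is contained in $\operatorname{WMin}F(S)$.

Conversely, let $p\in\operatorname{WMin}F(S)$. Call a set $I\subset I_n$ *blocking* if no $w\in F(S)$ satisfies $w_i<p_i$ for all $i\in I$. The set $I_n$ is blocking and the empty set is not. Fix a blocking set $I$ that is minimal for inclusion. We show that $p\in\operatorname{Min}_I F(S)$.

Let $v\in F(S)$ satisfy $v_i\le p_i$ for all $i\in I$, and put $J:=\{i\in I\mid v_i=p_i\}$. Define $z'$ by $z_i':=p_i$ for $i\in I$ and $z_i':=v_i+1$ for $i\notin I$. Then $v\le z'$. Since $I$ is blocking, (1) shows that $v,z'\in\operatorname{WMin}Z$. Theorem 3.1 gives $\operatorname{ray}(v,z')\subset\operatorname{WMin}Z$.

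Along this ray, the coordinates indexed by $J$ agree with those of $p$, and all the others tend to $+\infty$. A point $w\in F(S)$ with $w_i<p_i$ for all $i\in J$ would therefore lie strictly below some point of the ray, which is impossible. So $J$ is blocking, and $J=I$ by minimality. □

*Remark 4.1* The contractibility result of Popovici (2007, Corollary 4.3) uses Theorem 3.1 only through its statement, so the present proof can be substituted there. That result also requires continuity and compactness assumptions and the theorem of Benoist (2003), which we do not reprove.
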